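# Task-agnostic Exploration from All-Policy Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task-agnostic reinforcement learning (RL), an agent explores without rewards and must then solve $N$ tasks from rewards sampled on its own trajectories. With function approximation, known guarantees require structure in the dynamics, such as low rank or Bellman completeness, and it has been conjectured that realizability assumptions cannot replace it. We show that all-policy realizability can. Given a class $\mathcal F$ of eluder dimension $d$, one dataset of $\tilde O\big((A^3H^{10}d^2\log^2|\mathcal F|+A^2H^7d^2\log N)/\epsilon^2\big)$ episodes suffices for any $N$ hidden tasks whose action-value functions all lie in $\mathcal F$, up to polynomially small error. A second algorithm has polynomial sample complexity with no dependence on the number of actions $A$, which settles the linear case for arbitrary finite action sets. If the reward function is revealed after exploration, one dataset serves every realizable task at once.

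## 1 Introduction

Zhang, Ma and Singla (2020) introduced task-agnostic RL. They showed that optimistic Q-learning, run with zero reward in a tabular MDP, collects data from which any $N$ tasks can be solved at a cost of only a factor $\log N$. They drew a general lesson from this: reward feedback may be needed for low regret, but perhaps not for fast learning.

In large state spaces, this lesson has been confirmed when the function class describes the dynamics. Features, however, are usually chosen to describe the values of the tasks of interest. For example, take a linear MDP and replace a zero-reward absorbing state by a huge zero-reward maze, with arbitrary features in extra coordinates. Every policy still has a linear action-value function. But Bellman completeness is lost, and an explorer that sees no rewards is not told which coordinates matter. So we ask: *Can an agent explore efficiently when the only assumption concerns tasks that it cannot see?*

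Chen et al. (2022) asked whether realizability-type assumptions suffice for reward-free RL, and conjectured that they do not. We prove that the standard assumption of *all-policy realizability* does suffice.

The obstacle is that an exploration bonus has a realizable backup only on the states where the hidden task's action values differ noticeably. There are exponentially many candidates for this set of states, and no reward signal to choose among them. Our algorithms never identify the right candidate. They collect enough data for every candidate that the transitions do not refute.

**Our Contributions:**

1. We give an explorer, BidZero, whose sample complexity is polynomial in the eluder dimension, $\log|\mathcal F|$, $H$ and $A$, with rate $1/\epsilon^2$ (Theorem 3). It needs no completeness, simulator, reachability condition or known reward class.
2. We give a second explorer, JuryZero, whose sample complexity is polynomial and independent of $A$ (Theorem 4).
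3. With known rewards, both bounds hold simultaneously for all realizable tasks, with no dependence on $N$ (Theorem 6).

| Assumption | Exploration without rewards |
|---|---|
| Tabular MDP | polynomial (Zhang et al., 2020) |
| Completeness and low Bellman eluder dimension | polynomial (Chen et al., 2022) |
| **$Q^\pi$ realizable for all $\pi$, low eluder dimension** | **polynomial (Theorems 3, 4, 6)** |
| Only $Q^*$ realizable | exponential (Wang et al., 2020; Proposition 5) |

*Table 1: Sample complexity under four assumptions. The bold row is new.*

## 2 Related Work

**Task-agnostic and reward-free RL.** The tabular theory began with Zhang et al. (2020) and Jin et al. (2020), and was sharpened by Li et al. (2024) and Ridel and Cohen (2026). Linear MDPs were treated by Wang et al. (2020) and Wagenmaker et al. (2022), and linear completeness by Zanette et al. (2020). Chen et al. (2022) handle general classes under completeness and low Bellman eluder dimension. These results exclude the maze example above.

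**All-policy realizability.** The closest work is by Weisz, György and Szepesvári (2023). For a single task with linear action values and *visible* rewards, they obtain $\tilde O(H^{11}d^7/\epsilon^2)$ steps. They discovered that skipping the states where actions hardly matter leaves a linear MDP. Our Lemma 1 is a version of their observation for general classes. Mhammedi (2025) gives an oracle-efficient algorithm, and Ke et al. (2026) treat deterministic dynamics, including classes of bounded eluder dimension. Both use reward feedback.

Tkachuk et al. (2024) and Zheng (2026) study the offline linear problem. Our policy-optimization phase is related to that line of work. Our main contribution is collecting the data without rewards.

**Borrowed techniques.** Bidding for control goes back to Holland's bucket brigade and to Baum (1999). Promoting underweighted experts comes from Winnow (Littlestone, 1988). The backward correction by action contrasts in JuryZero resembles the structural nested models of Robins (2004). The counting argument in Lemma 9 is that of Russo and Van Roy (2013), in an $\ell_1$ form similar to that of Liu et al. (2022).

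## 3 Preliminaries

We consider an episodic MDP with a countable layered state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, where $\mathcal S_1=\{s_1\}$. It has $A$ actions and an unknown transition kernel $P$. A *task* assigns a distribution of nonnegative rewards to each state-action pair. We normalize so that the rewards along any feasible path, from any state, sum to at most 1.

A policy is a randomized Markov policy, with value functions $V^\pi$ and $Q^\pi$. We write $\pi_0$ for the uniform policy and $F(s,\pi)=\mathbf E_{a\sim\pi(s)}F(s,a)$. We use the performance difference identity (Kakade and Langford, 2002):
$$V^{\pi'}(s_1)-V^\pi(s_1)=\mathbf E_{\pi'}\sum_h\big(Q^\pi(s_h,a_h)-V^\pi(s_h)\big).$$

The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ is a finite set of at least two $[0,1]$-valued functions of the state-action pairs in layer $h$. Infinite classes are handled by taking a net.

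**Definition 1.** A task is *$\zeta$-realizable* if for every policy $\pi$ there is $f\in\mathcal F$ with $\|f-Q^\pi\|_\infty\le\zeta$.

**Definition 2** (Russo and Van Roy, 2013). The *eluder dimension* $\dim_E(\mathcal H,\gamma)$ is the greatest length of a sequence $z_1,z_2,\dots$ such that, for some $\gamma'\ge\gamma$, every index $i$ has a pair $m,m'\in\mathcal H$ with
$$\sum_{j<i}(m-m')^2(z_j)\le\gamma'^2\qquad\text{and}\qquad|m-m'|(z_i)>\gamma'.$$

**Task-agnostic RL.** The $N$ tasks are fixed in advance and hidden. The agent first collects episodes without rewards. For each task, rewards are then sampled independently on the collected transitions, and the agent outputs a policy $\hat\pi$. It is $\epsilon$-optimal if $V^*(s_1)-V^{\hat\pi}(s_1)\le\epsilon$. We take $\epsilon\le1/10$ and prove $O(\epsilon)$-optimality with an absolute constant, which can be removed by rescaling $\epsilon$.

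**Skipping.** Given $Z\subseteq\mathcal S$ and a current step $h$, let $\tau_Z$ be the first step $t>h$ with $s_t\in Z$, or $H+1$ if there is none. All functions vanish at step $H+1$. Define
$$T_Z\psi(s,a)=\mathbf E\big[\psi(s_{\tau_Z})\mid s_h=s,\ a_h=a,\ \text{uniform actions afterwards}\big].$$

## 4 BidZero and JuryZero: Task-agnostic Exploration

We first describe the parts that the two algorithms share. Full proofs are in the appendix.

Let $\alpha=\epsilon/H$ and $c=\epsilon/(2H^2)$. Each $f\in\mathcal F$ proposes a greedy action $a_f(s)$ and a set of *decisive states*
$$Z_f=\{s_1\}\cup\{s:\ f(s,a_f(s))-f(s,\pi_0)\ge2\alpha\}.$$
The policy $\pi_f$ plays $a_f$ on $Z_f$ and is uniform elsewhere.

**Lemma 1.** *For every $\zeta$-realizable task with $\zeta\le\alpha/2$, there is $f^\circ\in\mathcal F$, with associated $a^\circ,Z^\circ,\pi^\circ$, such that:*

*(i) $\pi^\circ$ is $3\epsilon$-optimal;*

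*(ii) for every $\psi:\mathcal S\to[-1,1]$ there are $f,f'\in\mathcal F$ with $\|T_{Z^\circ}\psi-(f-f')/c\|_\infty\le2\zeta/c$.*

**Probes.** A *probe* is a randomized, possibly history-dependent way of playing one episode. It has a *marked step* $h$, drawn beforehand, after which all actions are uniform. Its *marked pair* is $z=(s_h,a_h)$.

Both explorers run $K$ rounds. In round $k$ they choose a probe $\rho^k$, run it once, and record its marked pair $z^k$. The *replay probe* $\mu^k$ draws $j$ uniformly from $[K]$ and runs $\rho^j$ if $j<k$. Otherwise it runs $\pi_0$ with mark 1.

**Bonuses.** Each explorer specifies classes $\mathcal H_h$, a set $\Sigma\supseteq\{1,c\}$ of at most three scales, and a number $\eta_0\le\epsilon$. Let $d\ge1$ be an upper bound on $\max_h\dim_E(\mathcal H_h,\eta_0\min\Sigma)$. Set
$$\eta=\frac{\eta_0}{Hd\ln(1/\eta_0)},\qquad \iota=C'\ln\frac{|\mathcal F|H}{\eta\delta},\qquad C=2^{15},$$
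where $\delta$ is the failure probability and $C'$ is a large absolute constant. Let
$$\mathcal G_h=\big\{\min\{1,|m-m'|/\sigma\}:\ m,m'\in\mathcal H_h,\ \sigma\in\Sigma\big\},$$
with each function extended by zero outside layer $h$, and let $\mathcal G=\bigcup_h\mathcal G_h$. The bonus in round $k$ is
$$b^k(s,a)=\max\Big\{q(s,a):\ q\in\mathcal G,\ \sum_{j<k}q(z^j)\le3K\eta\Big\},\qquad b^k(s)=\max_ab^k(s,a).$$
It is nonincreasing in $k$. We call $b^k$ *valid* if every $q\in\mathcal G$ with $\mathbf E_{\mu^k}q(z)\le\eta$ satisfies $q(s,a)\le b^k(s)$ for all $(s,a)$.

Exploration ends by drawing $H$ batches of $n=\lceil C(\iota+\ln N)/\eta^2\rceil$ episodes from $\mu^{K+1}$. Write $b=b^{K+1}$ and $\omega=b+\zeta$.

> **Algorithm 1: Policy-optimization phase for one task**
>
> For $h=H,\dots,1$:
> 1. Label each episode of batch $h$ that has mark $h$ by $Y=\sum_{t=h}^{\tau-1}r_t+u(s_\tau)$, where $\tau=\tau_{\hat Z}$.
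> 2. Fit $\hat f_h\in\mathcal F_h$ to these labels by least squares.
> 3. For $s\in\mathcal S_h$, set $u(s)=\max_a\hat f_h(s,a)-\omega(s)$. Put $s$ in $\hat Z$ if $u(s)\ge\hat f_h(s,\pi_0)+\omega(s)$.
>
> Return the policy $\hat\pi$ that is greedy for $\hat f$ on $\hat Z$ and uniform elsewhere.

The error of this phase is controlled by the bonus that $\pi^\circ$ meets at its own decisive states:
$$U(b)=\mathbf E_{\pi^\circ}\min\Big\{1,\sum_hb(s_h)\mathbf 1_{Z^\circ}(s_h)\Big\}.$$

**Lemma 2.** *Suppose that $b$ is valid and $\zeta\le c\eta/4$. With probability at least $1-\delta/2$, Algorithm 1 returns a $(5U(b)+5\epsilon)$-optimal policy for each of $N$ given $\zeta$-realizable tasks.*

It remains to make $U(b)$ small without knowing $f^\circ$.

### 4.1 Upper-bounding the Sample Complexity of BidZero

BidZero lets the candidates bid for control of the agent. A *bidder* is a tuple $e=(f,q_1,\dots,q_H)$ with $f\in\mathcal F$ and $q_h\in\mathcal G_h$. The function $q_h$ is its forecast of future bonus. We write $Z_e=Z_f$ and $a_e=a_f$, and let $\mathcal E$ be the set of bidders.

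> **Algorithm 2: BidZero**
>
> **Parameters:** $\mathcal H_h=\mathcal F_h$, $\Sigma=\{1,c\}$, $\eta_0=\epsilon/(AH^2)$, $\theta=1/(12H)$, $\kappa=\frac{1-\theta}{1+\theta}$, $\lambda=\theta/(3A)$, $K=\lceil CAH^3\iota/\eta\rceil$.
>
> Start with weights $w_e=1/|\mathcal E|$. In round $k=1,\dots,K$:
>
> 1. **Set prices.** For $h=H,\dots,1$:
>    - Draw $\lceil C\iota/\eta\rceil$ fresh episodes from $\mu^k$. *Admit* $e$ at layer $h$ if it is admitted at all later layers and the sample mean of $\max_{t>h}\Delta_e(s_t)$ is at most $\eta/8$.
>    - For $s\in\mathcal S_h$, the *bid* is $v_e(s)=\kappa^3\min\{1,b^k(s)+q_h(s,a_e(s))\}$ if $e$ is admitted and $s\in Z_e$. Otherwise $v_e(s)=0$.
>    - The *price* $p(s)\in[0,1]$ is the unique solution of $p(s)=\sum_ew_e(v_e(s)-p(s))_+$.
>    - Set $\Delta_e(s)=(v_e(s)-p(s))_+$ and $x_e(s)=\mathbf 1\{\Delta_e(s)>0\}\big/\big(1+\sum_{e':\Delta_{e'}(s)>0}w_{e'}\big)$.
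> 2. **Probe.** In an *auction* at $s$, bidder $e$ wins with probability $w_ex_e(s)$. The winner plays $a_e(s)$, and then uniform actions until the next visit to $Z_e$, where a new auction is held. If nobody wins, play is uniform to the end.
>
>    The probe $\rho^k$ draws $t$ and its mark $h$ independently and uniformly from $[H]$. It follows $\mu^k$ before step $t$ and starts the auctions at step $t$, except that all actions from step $h$ onward are uniform. Run it, and let $I$ indicate that an auction was due at step $h$.
> 3. **Settle.** Draw one more episode $(s'_t)$ from $\mu^k$. With $(s,a)=z^k$ and $\bar b=\min\{1,2b^k+\eta\}$, put
> $$\mathrm{pay}_e=I\,x_e(s)\,A\,\mathbf 1\{a=a_e(s)\}\big(\bar b(s)+p(s_{\tau_{Z_e}})\big),$$
> $$\mathrm{cost}_e=I\,x_e(s)v_e(s),\qquad \mathrm{sub}_e=\max_t\Delta_e(s'_t).$$
> Multiply $w_e$ by $1+\lambda\kappa\big(\mathrm{pay}_e+\mathrm{sub}_e/(2H^2)\big)-\lambda\,\mathrm{cost}_e$.

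**Theorem 3.** *Let $d\ge1$ and $\zeta$ satisfy*
$$d\ge\max_h\dim_E\Big(\mathcal F_h,\frac{\epsilon^2}{2AH^4}\Big),\qquad\zeta\le\frac{\epsilon^2}{8AH^5d\ln(AH^2/\epsilon)}.$$
*In any MDP and for any $N$ $\zeta$-realizable tasks, with probability at least $1-\delta$, BidZero followed by Algorithm 1 returns an $O(\epsilon)$-optimal policy for every task. The number of episodes is*
$$\tilde O\left(\frac{A^3H^{10}d^2\log^2(|\mathcal F|/\delta)+A^2H^7d^2\log N}{\epsilon^2}\right),$$
*where $\tilde O$ hides logarithms of $A,H,d$ and $1/\epsilon$.*

*Proof Sketch:* Each winner is paid the price at the next auction, so payments and costs telescope. Total weight cannot become negative, so average prices are bounded by the bonus actually collected. That bonus is small by the eluder dimension, whatever the dynamics are.

Conversely, Lemma 1 gives every realizable task a bidder whose bids are profitable in expectation. Whenever the price falls short of its bid, the subsidy $\mathrm{sub}_e$ increases its weight. Its weight is bounded, so prices must usually cover its bids, and its bid at $s_1$ is of order at least $U(b)$. Hence $U(b)=O(\epsilon)$. See Appendix C. ∎

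### 4.2 Removing the Dependence on the Number of Actions

BidZero tests a bid only when a random action matches the bidder's. With many actions, one failed prediction must instead count against many candidates. JuryZero achieves this by splitting the prediction of a candidate $f$ into pieces supported on $Z_f\cap Z_g$, one for each surviving candidate $g$. By Lemma 1, such a piece is predicted accurately if *either* $f$ or $g$ equals $f^\circ$.

Write $\nabla_fF(s)=F(s,a_f(s))-F(s,\pi_0)$.

> **Algorithm 3: JuryZero**
>
> **Parameters:** $\mathcal H_h=\mathcal F_h-\mathcal F_h$, $\eta_0=\epsilon/H$, $B=240H^3/\eta$, $\sigma_0=c/B$, $\Sigma=\{1,c,\sigma_0\}$, $K=\lceil8HB\iota/\epsilon\rceil$, $n_1=\lceil CB^2\iota/\eta^2\rceil$.
>
> Start with $\mathcal V=\mathcal F$. The probe $\rho^k$ is $\pi_0$ with mark 1 unless step 4 sets it. In each round $k$ with $\mathcal V\ne\emptyset$:
>
> 1. **Find shared states.** Let $\nu(s)$ be the fraction of $g\in\mathcal V$ with $s\in Z_g$, and let $\bar Z=\{s:\nu(s)\ge\eta/(16H)\}$. Draw $n_1$ episodes from $\mu^k$. Call $f\in\mathcal V$ *typical* if at most a fraction $\eta/8$ of them visit $Z_f\setminus\bar Z$.
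> 2. **Predict.** For $h=H,\dots,1$, draw $n_1$ fresh episodes from $\mu^k$ and keep those with mark $h$. For all $f,g\in\mathcal V$, regress
> $$Y_{fg}=\sum_{t>h:\ s_t\in\bar Z\cap Z_g}D_f(s_t)/\nu(s_t)$$
> on the marked pair by least squares over $\mathcal H_h/\sigma_0$. Let $\ell_{fg}$ be the fit clipped to $[-B,B]$, and let $\hat Q_f$ be the average of $\ell_{fg}$ over $g\in\mathcal V$. On layer $h$ define
> $$X_f=\{s\in Z_f\cap\bar Z:\ b^k(s)<1,\ |\nabla_f\hat Q_f(s)|\le12H\},$$
> $$D_f=3b^k\,\mathbf 1_{Z_f\cap\bar Z}+\mathbf 1_{X_f}\nabla_f\hat Q_f.$$
> 3. **Retire.** Estimate $J_f=\mathbf E_{\pi_0}\sum_hD_f(s_h)$ from $n_1$ uniform episodes. If every typical $f$ has $\hat J_f\le310\epsilon$, remove all typical candidates from $\mathcal V$ and skip step 4.
> 4. **Test.** Choose a typical *leader* $f$ with $\hat J_f>310\epsilon$. Estimate the quantities $\beta_f$ and $E_{fg}$ in (1) below. Remove every $g$ with $\hat E_{fg}>2\hat\beta_f+5\epsilon$. Let $\rho^k$ follow $\tilde\pi_f$ to a uniformly random marked step, and there play an action maximizing $b^k(s,\cdot)$.

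Here $\tilde\pi_f$ plays $a_f$ on $X_f$ and is uniform elsewhere. With $m_{fg}(s,a)$ the conditional mean of $Y_{fg}$ given the marked pair,
$$\beta_f=\mathbf E_{\tilde\pi_f}\sum_h\big(b^k\mathbf 1_{Z_f\cap\bar Z}\big)(s_h),\qquad E_{fg}=\mathbf E_{\tilde\pi_f}\sum_h\big(\mathbf 1_{X_f}\nabla_f(\ell_{fg}-m_{fg})\big)(s_h).\tag{1}$$
To estimate them, for each $h$ run $2n_1$ episodes that follow $\tilde\pi_f$ to step $h$. Half play $a_f$ there and half play uniformly, and all continue uniformly. The $h$-th term of $E_{fg}$ is estimated by the difference between the two sample means of $\mathbf 1_{X_f}(s_h)(\ell_{fg}(s_h,a_h)-Y_{fg})$. The same episodes give a sample mean for the $h$-th term of $\beta_f$.

**Theorem 4.** *Let $d\ge1$ and $\zeta$ satisfy*
$$d\ge\max_h\dim_E\Big(\mathcal F_h-\mathcal F_h,\frac{\epsilon^3}{480H^8d\ln(H/\epsilon)}\Big),\qquad\zeta\le\frac{\epsilon^3}{7680H^9d^2\ln^2(H/\epsilon)}.$$
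*Then JuryZero followed by Algorithm 1 has the guarantee of Theorem 3, using*
$$\tilde O\left(\frac{H^{21}d^5\log^2(|\mathcal F|/\delta)}{\epsilon^6}+\frac{H^5d^2\log N}{\epsilon^2}\right)$$
*episodes. This number does not depend on $A$.*

*Proof Sketch:* Every round retires half of the candidates, collects a substantial bonus, or refutes an inverse-polynomial fraction of the candidates. So $\mathcal V$ is eventually empty. The candidate $f^\circ$ is never refuted, so it must be retired, and its retirement certifies $U(b)=O(\epsilon)$. See Appendix D. ∎

**The linear case.** Suppose that $Q^\pi=\langle\phi,\vartheta_h^\pi\rangle$ on each layer $h$, for known features $\phi\in\mathbb R^{d_0}$ with $\|\phi\|\le1$ and $\|\vartheta^\pi_h\|\le\Lambda$. Let $\mathcal F_h$ be a $\zeta$-net of the $[0,1]$-valued functions of this form, so that $\log|\mathcal F|\le Hd_0\log(1+2\Lambda/\zeta)$. Both $\mathcal F_h$ and $\mathcal F_h-\mathcal F_h$ have eluder dimension $O(d_0\log(2+\Lambda/\gamma))$ at scale $\gamma$ (Russo and Van Roy, 2013). Suppressing logarithms, including those of $N$, $\Lambda$ and $1/\delta$, task-agnostic exploration takes
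$$\tilde O\big(\min\{A^3H^{12}d_0^4/\epsilon^2,\ H^{23}d_0^7/\epsilon^6\}\big)\text{ episodes.}$$

## 5 Lower bound

Realizability of $Q^*$ alone is not enough. Wang et al. (2020) established this phenomenon for linear features. We include a short instance in our protocol to mark the limit of the upper bounds.

**Proposition 5.** *For each $H\ge2$ there are a class with $|\mathcal F_h|=2$ for all $h$ and a family of deterministic two-action MDPs, each with one task satisfying $Q^*\in\mathcal F$, such that:*

- *with visible rewards, two episodes suffice to find an optimal policy;*
- *a task-agnostic algorithm that is $1/10$-optimal with probability at least $3/4$ on every instance needs at least $\frac12e^{(H-1)/8}$ episodes.*

*Proof.* Let $n=H-1$, and draw $\vartheta\in\{0,1\}^n$ and $j\in\{0,1\}$ uniformly. At step $h\le n$, the state is the list of past actions and the reward is $\mathbf 1\{a=\vartheta_h\}/(2n)$. The last state is $y$ if the first $n$ actions are within Hamming distance $n/4$ of $\vartheta$, and $x$ otherwise. Both actions pay $1/2$ at $x$. At $y$, action $j$ pays $1/2$ and the other action pays 0.

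For $h\le n$ we have $Q^*(s,a)=\frac12+\frac{n-h+\mathbf 1\{a=\vartheta_h\}}{2n}$, so two functions per layer suffice. With visible rewards, one episode reveals $\vartheta$ and a second reveals $j$.

A policy that reaches $y$ with probability $q$ has suboptimality, averaged over $j$, at least $(1-q)/8+q/4\ge1/8$. So no policy is $1/10$-optimal for both values of $j$.

Couple the explorer with a run in which every episode ends at $x$. That run is independent of $\vartheta$. By Hoeffding's inequality, $K$ episodes reach $y$ with probability at most $Ke^{-n/8}$. If $y$ is never reached, the labelled data are independent of $j$. The algorithm therefore fails with probability at least $(1-Ke^{-n/8})/2$, which gives the bound. ∎

## 6 Task-Agnostic vs. Reward-free RL

In reward-free RL, the mean reward function is revealed after exploration and may be chosen after seeing the data. In this setting we need no bound on the number of tasks.

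**Theorem 6.** *Under the conditions of Theorem 3 or Theorem 4, run the corresponding explorer with $N=1$, and let Algorithm 1 use mean rewards in its labels. With probability at least $1-\delta$, it returns an $O(\epsilon)$-optimal policy simultaneously for all $\zeta$-realizable tasks.*

*Proof Sketch:* In a fixed MDP, the mean reward is determined by $Q^{\pi_0}$. So the realizable tasks have a cover of size $|\mathcal F|$. This cover depends on the unknown kernel, but only the analysis uses it. See Appendix E. ∎

Thus the conjecture of Chen et al. (2022) holds when realizability refers to $Q^*$ alone, and fails when it refers to all policies.

## 7 Conclusions

Under all-policy realizability and bounded eluder dimension, reward feedback is unnecessary for polynomial sample complexity. Our results are statistical: both explorers enumerate the function class, and we have not optimized the exponents. Three questions remain open:

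- Can the linear case be solved in polynomial time without rewards?
- Is the rate $1/\epsilon^2$ attainable with no dependence on $A$?
- Can coverability of the MDP replace the eluder dimension when rewards are hidden?

# Appendices

Each explorer's analysis uses $(|\mathcal F|KH)^{O(1)}$ concentration events, each failing with probability $O(e^{-\iota})$. For large $C'$, they all hold with probability at least $1-\delta/2$. None of these events depends on the task. For both explorers, $K\eta\ge\iota$, $H\eta\le\epsilon$ and $\zeta\le c\eta/4$.

## A Proof of the Basic Lemmas

**Lemma 7.** *Let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$, and let $\theta\in(0,1]$. Each of the following holds for all partial sums with probability at least $1-e^{-L}$:*
$$\sum Y_k\le(1+\theta)\sum\bar Y_k+L/\theta,\qquad\sum Y_k\ge(1-\theta)\sum\bar Y_k-L/\theta.$$
*In particular, $\sum Y_k\le2\sum\bar Y_k+L$ and $\sum\bar Y_k\le2\sum Y_k+4L$.*

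*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\theta Y_k}$ is at most $\exp((\pm\theta+\theta^2)\bar Y_k)$. Apply Ville's inequality to the two resulting supermartingales. The special cases take $\theta=1$ and $\theta=1/2$. ∎

**Lemma 8.** *Given $Z\subseteq\mathcal S$ and $u:Z\to\mathbb R$, define for $s\in\mathcal S_h$*
$$R(s,a)=\mathbf E\Big[\sum_{t=h}^{\tau_Z-1}r_t+u(s_{\tau_Z})\ \Big|\ s_h=s,\ a_h=a,\ \text{uniform actions afterwards}\Big].$$
*If $\min_aR(s,a)\le u(s)\le\max_aR(s,a)$ for all $s\in Z$ in layers after $h_0$, then there is a policy $\pi$ with $R=Q^\pi$ on layers $h_0,\dots,H$.*

*Proof.* Let $\pi$ be uniform outside $Z$. At $s\in Z$ in a layer after $h_0$, mix two actions so that $R(s,\pi)=u(s)$. Then $R$ satisfies the Bellman equations of $\pi$ on layers $h_0,\dots,H$. ∎

**Proof of Lemma 1.** Construct $f^\circ$ backward. The functions $f^\circ_{h+1},\dots,f^\circ_H$ determine $\pi^\circ$ after layer $h$, and hence determine $Q^\circ:=Q^{\pi^\circ}$ on layer $h$. Choose $f_h^\circ$ within $\zeta$ of it. Write $V^\circ=V^{\pi^\circ}$.

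At every state, $\max_aQ^\circ(s,a)-V^\circ(s)\le2\alpha+2\zeta\le3\alpha$. The performance difference identity gives (i).

For (ii), write $T=T_{Z^\circ}$, and define $y_\psi(s)=c\,(2(H-h)+1+\psi(s))$ for $s\in\mathcal S_h$. Then
$$0\le Ty_\psi(s,a)\le2c(H-h)\le y_\psi(s)\le\alpha.$$
Apply Lemma 8 to $Z^\circ$ and $u=V^\circ-y_\psi$, for which $R=Q^\circ-Ty_\psi$. For $s\in Z^\circ\setminus\{s_1\}$ we have $V^\circ(s)-Q^\circ(s,\pi_0)\ge2\alpha-2\zeta\ge\alpha$. Therefore
$$R(s,\pi_0)\le V^\circ(s)-\alpha\le u(s)\le R(s,a^\circ(s)).$$
So $Q^\circ-Ty_\psi$ is the action-value function of a policy. The same is true of $Q^\circ-Ty_0$. The latter minus the former equals $c\,T\psi$, and each is within $\zeta$ of a member of $\mathcal F$. ∎

**Lemma 9.** *On the concentration events, the following hold.*

*(i) Every $b^k$ with $k\le K+1$ is valid.*

*(ii) $\sum_{k\le K}\mathbf E_{\rho^k}b^k(z)\le30K\eta_0$.*

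*(iii) For any $\zeta$-realizable task and any $\psi:\mathcal S\to[0,1]$ with $\mathbf E_{\mu^k}\max_{t>h}\psi(s_t)\le\eta/2$, we have $T_{Z^\circ}\psi(s,a)\le b^k(s)+\eta/2$ on layer $h$.*

*Proof.* (i) Apply Lemma 7 to each $q\in\mathcal G$. If $\mathbf E_{\mu^k}q(z)\le\eta$, then $\sum_{j<k}q(z^j)\le2K\eta+\iota\le3K\eta$.

(ii) Fix $\gamma\in[\eta_0,1)$, a layer $h$ and a scale $\sigma$. Consider the rounds in which $b^k(z^k)>\gamma$ is witnessed by some $q_k=\min\{1,|m_k-m_k'|/\sigma\}\in\mathcal G_h$. In order, place each such $z^k$ in the first bucket on whose current contents $q_k$ sums to at most $\gamma$. Since $\sum_{j<k}q_k(z^j)\le3K\eta$, at most $3K\eta/\gamma+1$ buckets are used.

On the earlier points of the bucket of $z^k$, the function $m_k-m_k'$ has $\ell_1$ norm, and hence $\ell_2$ norm, at most $\gamma\sigma$. At $z^k$ its absolute value exceeds $\gamma\sigma$. So each bucket contains at most $d$ points.

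Sum over $h$ and $\sigma$, and integrate over $\gamma$. Using $Hd\le K\eta_0$,
$$\sum_kb^k(z^k)\le K\eta_0+3Hd\big(3K\eta\ln(1/\eta_0)+1\big)\le13K\eta_0.$$
Lemma 7 bounds the sum of conditional means by $26K\eta_0+4\iota\le30K\eta_0$.

(iii) By Lemma 1(ii), some $q\in\mathcal G_h$ is within $2\zeta/c\le\eta/2$ of $T_{Z^\circ}\psi$ on layer $h$. Probes are uniform after their mark, so
$$\mathbf E_{\mu^k}q(z)\le\mathbf E_{\mu^k}\max_{t>h}\psi(s_t)+\eta/2\le\eta.$$
Now apply (i). ∎

**Lemma 10.** *Let $b^k$ be valid and $B,L\ge1$. Let $\mathcal U$ be a finite class on layer $h$ with $\min\{1,|m-m'|\}\in\mathcal G$ for all $m,m'\in\mathcal U$. Draw $n\ge CB^2L/\eta^2$ episodes from $\mu^k$, and let $z_i$ be the marked pairs that lie in layer $h$. Given the marked pairs, let the variables $\xi_i$ be independent and centered, each confined to an interval of length $2B$.*

*With probability at least $1-2|\mathcal U|^2e^{-L}$, the following holds for every $m\in\mathcal U$ and all labels with $|Y_i-m(z_i)-\xi_i|\le\eta/8$. Any least-squares fit $\hat m\in\mathcal U$ satisfies $\min\{1,|\hat m-m|(s,a)\}\le b^k(s)$ on layer $h$.*

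*Proof.* By Hoeffding's inequality and a union bound, $\langle\xi,v\rangle\le B\sqrt{2L}\,\|v\|_2$ for every vector $v=((m'-m)(z_i))_i$ with $m,m'\in\mathcal U$. Take $m'=\hat m$. Optimality of the fit gives
$$\|v\|_2^2\le2\sum_i(Y_i-m(z_i))v_i\le\big(2B\sqrt{2L}+\eta\sqrt n/4\big)\|v\|_2.$$
Hence $\|v\|_1/n\le\|v\|_2/\sqrt n\le\eta/3$. Lemma 7, applied to all pairs in $\mathcal U$, gives
$$\mathbf E_{\mu^k}\min\{1,|\hat m-m|(z)\}\le2\eta/3+4L/n\le\eta.$$
Validity completes the proof. ∎

## B Proof of Lemma 2

Fix a task, and let $R$ be the function of Lemma 8 for $(\hat Z,u)$. We show by backward induction that $|\hat f-R|\le\omega$.

Suppose this holds after layer $h$. At every $s\in\hat Z$ in those layers, the rule defining $\hat Z$ gives
$$R(s,\pi_0)\le u(s)\le R(s,\hat\pi).\tag{2}$$
By Lemma 8, $R$ is an action-value function on layer $h$, so it is within $\zeta\le\eta/8$ of some $m\in\mathcal F_h$.

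Batch $h$ is independent of the later fits. Since $u\in[0,1]$ on $\hat Z$, its labels lie in $[0,2]$, and their conditional mean is $R$. Lemma 10, with $B=1$ and $L=\iota+\ln N$, gives $|\hat f_h-m|\le b$. This completes the induction. A union bound covers all layers and tasks.

Define $W=u$ on $\hat Z$ and $W=R(\cdot,\pi_0)$ elsewhere. Then $W\ge0$ and $R=\bar r+PW$, where $\bar r$ is the mean reward. By (2) and the definition of $\hat Z$, every state satisfies
$$R(s,\pi_0)\le W(s)\le R(s,\hat\pi),\qquad W(s)\ge\max_aR(s,a)-4\omega(s).$$
The upper bound implies $V^{\hat\pi}\ge W$ by backward induction. Because $\pi^\circ$ is uniform outside $Z^\circ$, the two lower bounds imply
$$(V^\circ-W)(s_h)\le4\omega(s_h)\mathbf 1_{Z^\circ}(s_h)+\mathbf E_{\pi^\circ}\big[(V^\circ-W)(s_{h+1})\mid s_h\big].$$
Unroll this inequality until the first step at which the running sum of $b\mathbf 1_{Z^\circ}$ reaches 1, and there use $V^\circ-W\le1$. The expected sum before that step and the probability that the step occurs are each at most $U(b)$. Hence
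$$V^\circ(s_1)-V^{\hat\pi}(s_1)\le5U(b)+4H\zeta\le5U(b)+2\epsilon.$$
Adding Lemma 1(i) finishes the proof. ∎

## C Proof of Theorem 3

The definition of the price gives, at every state,
$$\sum_ew_e\Delta_e=p,\qquad\sum_ew_ex_ev_e=p,\qquad\sum_ew_ex_e\le1.\tag{3}$$

**Concentration events.** Each admission test uses a fresh sample. By Lemma 7, for all $k,h,e$:

- (a) if $e$ is admitted at layer $h$, then $\mathbf E_{\mu^k}\max_{t>h}\Delta_e(s_t)\le\eta/2$;
- (b) if this expectation is at most $\eta/32$, then the sample mean is at most $\eta/8$.

Write the weight multiplier as $1+G_e-M_e$, where
$$G_e=\lambda\kappa\big(\mathrm{pay}_e+\mathrm{sub}_e/(2H^2)\big),\qquad M_e=\lambda\,\mathrm{cost}_e.$$
Dropping the subscript denotes the weighted total, as in $G=\sum_ew_eG_e$. A bar over a settlement quantity denotes its conditional mean given everything through step 1 of the current round.

By (3), $\mathrm{pay}\le2A$, $\mathrm{cost}\le1$ and $\mathrm{sub}\le\sum_tp(s_t')\le H$. So $G_e,M_e,G,M$ all lie in $[0,\theta]$. If $Y$ is any one of them, Lemma 7 applied to $Y/\theta$ gives
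$$(1-\theta)\sum_k\bar Y-\iota\le\sum_kY\le(1+\theta)\sum_k\bar Y+\iota.\tag{4}$$

**Step 1: Prices are small.** Let $\Phi^k=\sum_t\mathbf E_{\mu^k}p(s_t)$, using the prices of round $k$. Then $\overline{\mathrm{sub}}\le\Phi^k$.

Let $\mathbf E^t$ refer to following $\mu^k$ before step $t$ and running the auctions from step $t$ to the end. Let $I_h$ indicate an auction at step $h$. Up to the state $s_h$, this process agrees with the probe whose draws are $(t,h)$. The marked action is uniform, so (3) gives
$$\overline{\mathrm{cost}}-\overline{\mathrm{pay}}=\frac1{H^2}\sum_t\mathbf E^t\sum_hI_h\Big[p(s_h)-\sum_ew_ex_e(s_h)\big(\bar b(s_h)+T_{Z_e}p(s_h,a_e(s_h))\big)\Big].$$
The sum $\sum_ew_ex_eT_{Z_e}p$ is the expected price at the next auction, counted as zero if there is none. So the price terms telescope to $\mathbf E^tp(s_t)$, and
$$\overline{\mathrm{cost}}-\overline{\mathrm{pay}}\ge\Phi^k/H^2-\mathbf E_{\rho^k}\bar b(s),\tag{5}$$
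where $s$ is the marked state. Moreover, $\mathbf E_{\rho^k}\bar b(s)\le\eta+2A\,\mathbf E_{\rho^k}b^k(z)$. By Lemma 9(ii), these terms sum over $k$ to at most $61AK\eta_0$.

The final total weight is $1+\sum_k(G-M)\ge0$. Using (4) and $(1+\theta)\kappa=1-\theta$,
$$\sum_k\Big(\overline{\mathrm{cost}}-\overline{\mathrm{pay}}-\frac{\Phi^k}{2H^2}\Big)\le\frac{1+2\iota}{(1-\theta)\lambda}\le\frac{4\iota}\lambda.$$
Combining this with (5) and $1/\lambda=36AH$ gives
$$\sum_k\Phi^k\le122K\epsilon+288AH^3\iota\le123K\epsilon.\tag{6}$$

**Step 2: Every realizable task has a profitable bidder.** Fix a task and write $T=T_{Z^\circ}$. Define $v^\circ$ backward as follows. By Lemma 1(ii), choose $q_h\in\mathcal G_h$ within $\eta/2$ of $Tv^\circ$ on layer $h$. For $s\in\mathcal S_h$, set
$$v^\circ(s)=\kappa^3\min\{1,b(s)+q_h(s,a^\circ(s))\}\,\mathbf 1_{Z^\circ}(s).$$
Let $e=(f^\circ,q_1,\dots,q_H)$. This bidder depends on the final bonus $b$, which is harmless because the concentration events cover all bidders.

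Suppose $e$ is admitted at layer $h$ in round $k$. It is then admitted at all later layers. Since $b^k\ge b$, on those layers we have $p\ge v_e-\Delta_e\ge v^\circ-\Delta_e$. By (a) and Lemma 9(iii), on layer $h$,
$$Tp\ge Tv^\circ-T\Delta_e\ge q_h-b^k-\eta.$$
Together with $p\ge0$, this gives
$$\bar b(s)+Tp(s,a^\circ(s))\ge\min\{1,b^k(s)+q_h(s,a^\circ(s))\}.$$
Since $x_e(s)>0$ only when $e$ is admitted and $s\in Z^\circ$, in every round
$$\overline{\mathrm{cost}}_e\le\kappa^3\,\overline{\mathrm{pay}}_e.\tag{7}$$

**Step 3: Its bid at $s_1$ is small.** The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\ln(1+G_e-M_e)\ge(1-\theta)G_e-(1+\theta)M_e.$$
The weight $w_e$ starts at $1/|\mathcal E|\ge|\mathcal F|^{-4}$ and never exceeds the total weight, which is at most $1+K$. So its logarithm increases by at most $\iota$. By (4) and (7),
$$3\iota\ge\sum_k\big((1-\theta)^2\bar G_e-(1+\theta)^2\bar M_e\big)\ge\frac{(1-\theta)^2\kappa\lambda}{2H^2}\sum_k\overline{\mathrm{sub}}_e.$$
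As $(1-\theta)^2\kappa\ge2/3$, we obtain $\sum_k\overline{\mathrm{sub}}_e\le324AH^3\iota\le K\eta/64$.

Thus $\overline{\mathrm{sub}}_e=\mathbf E_{\mu^k}\max_t\Delta_e(s_t)\le\eta/32$ in at least half of the rounds. By (6), one of these rounds has $\Phi^k\le246\epsilon$. In that round, (b) shows that $e$ is admitted at every layer. Therefore
$$v^\circ(s_1)\le v_e(s_1)\le p(s_1)+\Delta_e(s_1)\le\Phi^k+\eta\le247\epsilon.$$

**Step 4: Conclusion.** For $s\in\mathcal S_h$, let
$$U_s=\mathbf E_{\pi^\circ}\Big[\min\Big\{1,\sum_{t\ge h}(b\mathbf 1_{Z^\circ})(s_t)\Big\}\ \Big|\ s_h=s\Big].$$
On $Z^\circ$ we have $U_s\le\min\{1,b(s)+(TU_\cdot)(s,a^\circ(s))\}$. Backward induction then gives
$$v^\circ(s)\ge\kappa^{3(H-h+1)}U_s-(H-h+1)\eta\qquad\text{for }s\in Z^\circ\cap\mathcal S_h.$$
Since $\kappa^{3H}\ge1-6\theta H=1/2$, it follows that $U(b)=U_{s_1}\le496\epsilon$ for every realizable task. Lemma 2 gives the claimed accuracy.

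The $K$ rounds use $O(AH^4\iota^2/\eta^2)$ episodes, and the final batches use $O(H(\iota+\ln N)/\eta^2)$. Substituting $1/\eta=AH^3d\ln(1/\eta_0)/\epsilon$ completes the proof. ∎

## D Proof of Theorem 4

By construction, $|D_f|\le15H$ and $|Y_{fg}|\le B$. In addition to the events of Lemma 9, we use the following events in every round:

- For each typical $f$, an episode of $\mu^k$ visits $Z_f\setminus\bar Z$ with probability at most $\eta/2$ (Lemma 7).
- The conclusion of Lemma 10 holds for all $h,f,g$, with $\mathcal U=\mathcal H_h/\sigma_0$, $L=\iota$ and noise $Y_{fg}-m_{fg}(z)$.
- The estimates of $J_f$, $\beta_f$ and $E_{fg}$ have error at most $\epsilon$ (Hoeffding's inequality).

Fix a realizable task, and consider a round with $f^\circ\in\mathcal V$.

**Step 1: Pieces involving $f^\circ$ are accurate.** Suppose $f^\circ\in\{f,g\}$. The summands of $Y_{fg}$ then vanish outside $Z^\circ$. Hence $m_{fg}=T_{Z^\circ}\psi$, where $\psi(s)$ is the expected sum of these summands from $s$ onward under $\pi_0$, including the one at $s$.

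Since $|\psi|\le B$, Lemma 1(ii) places $m_{fg}$ within $2\zeta/\sigma_0\le\eta/8$ of a member of $\mathcal H_h/\sigma_0$ on layer $h$. Clipping cannot increase the distance to $m_{fg}$, so Lemma 10 gives
$$|\ell_{fg}-m_{fg}|(s,a)\le b^k(s)+\eta\qquad\text{whenever }b^k(s)<1.\tag{8}$$
Consequently,
$$|E_{fg}|\le2\beta_f+2\epsilon\qquad\text{if }f^\circ\in\{f,g\}.\tag{9}$$
Taking $g=f^\circ$ gives $\hat E_{ff^\circ}\le2\hat\beta_f+5\epsilon$. So step 4 never removes $f^\circ$.

**Step 2: An identity for every candidate.** For any $f\in\mathcal V$, the average of $Y_{fg}$ over $g\in\mathcal V$ is $\sum_{t>h}D_f(s_t)$, by the definition of $\nu$. Let $Q_f$ be the average of $m_{fg}$ over $g$. The performance difference identity for the reward $D_f$ gives
$$\mathbf E_{\tilde\pi_f}\sum_hD_f(s_h)-J_f=\mathbf E_{\tilde\pi_f}\sum_h(\mathbf 1_{X_f}\nabla_fQ_f)(s_h).$$
Substituting the definition of $D_f$, we obtain
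$$J_f=3\beta_f+\frac1{|\mathcal V|}\sum_{g\in\mathcal V}E_{fg}.\tag{10}$$
This identity does not use realizability, and it holds in every round.

**Step 3: All candidates are eventually removed.** A given episode visits $Z_f\setminus\bar Z$ for at most a fraction $\eta/16$ of the candidates $f\in\mathcal V$. By Markov's inequality, at least half of the candidates are typical. So a retirement removes at least half of $\mathcal V$.

In a round with a leader $f$, we have $\beta_f\le H\,\mathbf E_{\rho^k}b^k(z)$. By Lemma 9(ii), at most $K/2$ rounds have a leader with $\beta_f>60\epsilon$.

In any other round with a leader, let $x$ be the fraction of candidates removed. Survivors have $E_{fg}\le2\beta_f+8\epsilon$, and all candidates have $E_{fg}\le4HB$. So (10) gives
$$309\epsilon\le J_f\le5\beta_f+8\epsilon+4HBx\le308\epsilon+4HBx.$$
Thus $x\ge\epsilon/(4HB)$. After $K$ rounds, $|\mathcal V|\le|\mathcal F|e^{-K\epsilon/(8HB)}\le|\mathcal F|e^{-\iota}<1$.

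**Step 4: Retirement certifies coverage.** By Steps 1 and 3, $f=f^\circ$ is retired in some round $k$. In that round it is typical and $J_f\le311\epsilon$. By (9) and (10), $\beta_f\le313\epsilon$.

We first check that the cutoff $12H$ in the definition of $X_f$ has no effect. Let $V=D_f+Q_f(\cdot,\pi_0)$, so that $Q_f=PV$. On $X_f$,
$$V(s)=3b^k(s)+Q_f(s,a_f(s))+\nabla_f(\hat Q_f-Q_f)(s),$$
and outside $X_f$ we have $|D_f|\le3$. By (8), $|V(s)|\le\max_a|Q_f(s,a)|+6$ in both cases. Hence $|Q_f|\le6(H-1)$. Using (8) again, $|\nabla_f\hat Q_f|\le12H$ wherever $b^k<1$. Therefore
$$X_f=Z^\circ\cap\bar Z\cap\{b^k<1\}.$$

Couple $\pi^\circ$ and $\tilde\pi_f$ up to their first visit to $Z^\circ\setminus X_f$. There are two cases.

- There is no such visit, or it occurs inside $\bar Z$, where necessarily $b^k=1$. Then the truncated bonus sum of $\pi^\circ$ is at most the sum of $b^k\mathbf 1_{Z^\circ\cap\bar Z}$ along $\tilde\pi_f$. This case contributes at most $\beta_f$ to $U(b^k)$.
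- The visit occurs outside $\bar Z$. Since $s_1\in Z^\circ\cap\bar Z$, there is a preceding visit to $Z^\circ$. That visit lies in $X_f$, and the intervening actions are uniform.

By typicality and Lemma 9(iii), the second case has probability at most
$$\mathbf E_{\tilde\pi_f}\sum_h\mathbf 1_{X_f}(s_h)\,T_{Z^\circ}\mathbf 1_{Z^\circ\setminus\bar Z}(s_h,a_h)\le\beta_f+\epsilon.$$
So $U(b)\le U(b^k)\le2\beta_f+\epsilon\le627\epsilon$, and Lemma 2 applies.

The $K$ rounds use $O(KHn_1)=O(H^{11}\iota^2/(\epsilon\eta^5))$ episodes, and the final batches use $O(H(\iota+\ln N)/\eta^2)$. Substituting $1/\eta=H^2d\ln(H/\epsilon)/\epsilon$ completes the proof. ∎

## E Proof of Theorem 6

Appendices C and D give $U(b)=O(\epsilon)$ for all realizable tasks on a single event. It remains to make the regressions in Appendix B uniform over tasks.

Group the $\zeta$-realizable tasks according to a member of $\mathcal F$ that approximates their $Q^{\pi_0}$, and fix one representative of each group. There are at most $|\mathcal F|$ groups, and they do not depend on the data. Since $\bar r=Q^{\pi_0}-PV^{\pi_0}$, mean rewards within a group differ by at most $4\zeta$.

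Given $b$, the restriction of $(\hat Z,u)$ to the layers after $h$ is determined by $(\hat f_{h+1},\dots,\hat f_H)$, so it has at most $|\mathcal F|$ possible values. For each layer, each such value and each representative, apply Lemma 10 with $B=1$ and $L=\iota$, taking the $\xi_i$ to be the representative's centered labels. All of these events hold with probability at least $1-\delta/2$.

Now take any realizable task. Its labels differ from its representative's by at most $4H\zeta$, and so do their conditional means. For the function $m$ in the induction step of Appendix B, therefore,
$$|Y_i-m(z_i)-\xi_i|\le\zeta+8H\zeta\le\eta/8,$$
where we used $\zeta\le\epsilon\eta/(8H^2)$ and $\epsilon\le1/10$. Lemma 10 again gives $|\hat f_h-m|\le b$. The rest of Appendix B is deterministic, so its conclusion holds for all realizable tasks simultaneously. ∎
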